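# Sobolev Prediction Maps, β-Gaussians, and the Triweight Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse continuous distributions can be built from a scoring function by regularizing with a Tsallis entropy, which turns quadratic scores into β-Gaussians, or by penalizing derivatives of the density. We ask whether the two constructions ever give the same family.

For the squared Sobolev seminorm of order $0<s\le2$, they do. In every dimension, each concave quadratic score is mapped to a β-Gaussian with Tsallis index $\alpha=(s+2)/(s+1)$. We find its parameters and its Fenchel-Young loss, and deduce a sharp lower bound on the roughness of a density in terms of its covariance matrix.

The order $s=2$, which gives the triweight density, is a threshold. For every $s>2$, the prediction has bounded support but is not unimodal. On the real line it has infinitely many modes, for every unimodal score. Moreover, no translation-invariant quadratic regularizer generates the β-Gaussians with $1\le\alpha<4/3$. As a consequence, the extremal property of symmetric Beta densities behind the maximal smoothing principle fails from the third derivative on.

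## 1. Introduction

A regularized prediction map converts a score $f$ into the density that maximizes $\mathbb E_p[f]-\Omega(p)$, where $\Omega$ is convex (Blondel et al., 2020). Martins et al. (2022) developed these maps on continuous domains with two kinds of regularizer.

The first is the Tsallis negentropy of index $\alpha$. For $\alpha>1$, it maps quadratic scores to the **β-Gaussians** ($\beta=2-\alpha$), whose densities are proportional to
$$[1-(t-\mu)^\top A^{-1}(t-\mu)]_+^{1/(\alpha-1)},\qquad A\succ0 .$$
The indices $\alpha=2,\frac32,\frac43$ give the Epanechnikov, biweight and triweight densities, and $\alpha=1$ stands for the Gaussian.

The second kind adds a penalty on $p'$ to $\frac12\int p^2$. It was analyzed on the real line, where it leads to capped parabolas and to expressions with hyperbolic cosines. The two theories look unrelated. **Can a smoothness penalty produce the β-Gaussians, and if so, which ones?**

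**This paper.** We answer this question for $1\le\alpha\le2$ and all translation-invariant quadratic penalties: exactly those with $\alpha\ge4/3$. The penalty that works is a Sobolev seminorm, and up to scale it is the only rotation-invariant one. We also determine what happens to Sobolev penalties beyond the threshold. They continue to give sparse densities, but they turn a score with one mode into a density that is not unimodal. Table 1 summarizes the results.

| Order | Regularizer | Prediction for a quadratic score | $\alpha$ |
|---|---|---|---|
| $s=0$ | $\frac12\int p^2$ | truncated paraboloid | $2$ |
| $s=1$ | $\frac12\int\lVert\nabla p\rVert^2$ | multivariate biweight | $3/2$ |
| $s=2$ | $\frac12\int(\Delta p)^2$ | multivariate triweight | $4/3$ |
| $0\le s\le2$ | $\frac12[p]_s^2$ | β-Gaussian | $\frac{s+2}{s+1}$ |
| $s>2$ | $\frac12[p]_s^2$ | not unimodal; infinitely many modes on $\mathbb R$ | none |

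*Table 1: Sobolev prediction maps. The first row is continuous sparsemax.*

**Previous papers.** For isotropic scores, the solution is known when $0<s<1$ (Segatti and Vázquez, 2019) and when $s\in\{1,2\}$ (Terrell, 1990; see also §6). Frank et al. (2025) treat anisotropic problems of negative order $s$ with $N+2s\le5$, where $N$ is the dimension. Our closed form covers all $0<s\le2$, all dimensions and all covariance matrices. To our knowledge, the results above the threshold and the classification of regularizers are also new.

**Notation.** Densities are taken with respect to Lebesgue measure on $\mathbb R^N$. We write $|A|$ for the determinant of a matrix and $\mathcal Fu(\xi)=\int e^{-i\xi^\top t}u(t)\,dt$. For $s\ge0$, let
$$\langle u,v\rangle_s=(2\pi)^{-N}\int|\xi|^{2s}\,\mathcal Fu\,\overline{\mathcal Fv},\qquad [u]_s^2=\langle u,u\rangle_s .$$
The inhomogeneous Sobolev space is $H^s$, and $(-\Delta)^s$ is the Fourier multiplier $|\xi|^{2s}$. If $s>0$ and $u\in L^1$, then away from the closed support of $u$,
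$$(-\Delta)^su(t)=c_s\int\frac{u(y)\,dy}{|t-y|^{N+2s}},\qquad c_s=\frac{4^s\,\Gamma(N/2+s)}{\pi^{N/2}\,\Gamma(-s)}. \tag{1}$$
Here $c_s=0$ for integer $s$. A *quadratic score* is a function $f_{\mu,\Sigma}(t)=-\frac12(t-\mu)^\top\Sigma^{-1}(t-\mu)$ with $\Sigma\succ0$.

**Table of contents.**

- §2 Sobolev Prediction Maps
- §3 Orders up to Two and β-Gaussians
- §4 Orders above Two
- §5 General Quadratic Regularizers
- §6 Related Work
- §7 Conclusions and Future Work

## 2. Sobolev Prediction Maps

Call a score $f:\mathbb R^N\to\mathbb R$ *confining* if it is continuous and tends to $-\infty$ at infinity.

**Definition 1 (Sobolev prediction map).** The Sobolev regularizer of order $s$ is $\Omega_{(s)}(p)=\frac12[p]_s^2$. Its prediction map is
$$\hat p_s[f]=\arg\max_p\ \mathbb E_p[f]-\Omega_{(s)}(p),$$
where $p$ ranges over probability densities.

The regularizer is nonlocal when $s$ is not an integer, and for $s>1$ the usual truncation and comparison arguments are unavailable. Nevertheless, **every Sobolev prediction of a confining score is sparse**. The proof is in Appendix A.

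**Proposition 2 (Optimality conditions and sparsity).** *Let $s>0$ and let $f$ be confining. Then $p=\hat p_s[f]$ exists, is unique, and has bounded support. With $\tau=\mathbb E_p[f]-[p]_s^2$,*
$$w:=(-\Delta)^sp-(f-\tau) \tag{2}$$
*is a nonnegative Radon measure. It vanishes on every open set on which $p$ has a positive essential infimum.*

For $s=0$, these conditions describe the sparsemax solution $p=[f-\tau]_+$. In general, $w$ is the multiplier of the constraint $p\ge0$.

## 3. Orders up to Two and β-Gaussians

### 3.1 Closed-form solution

Put $n=N+2s+4$. The β-Gaussians of index $\alpha=(s+2)/(s+1)$ are
$$p_{\mu,A}(t)=\frac{\Gamma(n/2)}{\pi^{N/2}\,\Gamma(s+2)\,|A|^{1/2}}\,\big[1-(t-\mu)^\top A^{-1}(t-\mu)\big]_+^{s+1}.$$
This density has mean $\mu$ and covariance $A/n$. All the quantities we need are determined by one convex function of $A\succ0$:
$$H(A)=\kappa\,\pi^{-N/2}\int|\xi|^{2s}e^{-\xi^\top A\xi}\,d\xi,\qquad \kappa=4^s\,\Gamma(n/2)\,\pi^{-N/2}.$$

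**Proposition 3 (Sobolev predictions are β-Gaussians).** *Let $0<s\le2$ and $N\ge1$. The relation*
$$\Sigma^{-1}=-4\nabla H(A) \tag{3}$$
*is a bijection between matrices $\Sigma\succ0$ and $A\succ0$. Under this relation,*
$$\hat p_s[f_{\mu,\Sigma}]=p_{\mu,A},\qquad \tau=-H(A),\qquad [p_{\mu,A}]_s^2=\frac4n\,H(A).$$

The proof, in Appendix B, explains the restriction on $s$. It identifies the multiplier $w(t)$ with a fractional derivative of order $s$, in an auxiliary variable $u$, of
$$u\mapsto|A+uI|^{-1/2}\,\big[t^\top(A+uI)^{-1}t-1\big]_+ .$$
This function is convex and nonincreasing, which gives the required sign for every order up to two.

**Example: biweight and triweight.** For $s=1$ and $s=2$, respectively,
$$H(A)=\frac{\kappa\operatorname{Tr}A^{-1}}{2|A|^{1/2}},\qquad H(A)=\frac{\kappa\big((\operatorname{Tr}A^{-1})^2+2\operatorname{Tr}A^{-2}\big)}{4|A|^{1/2}}.$$
For $s=1$, relation (3) reads $\Sigma^{-1}=\kappa|A|^{-1/2}\big(\operatorname{Tr}(A^{-1})A^{-1}+2A^{-2}\big)$. Under Tsallis regularization, $A$ is a multiple of $\Sigma$. Here the two matrices share their eigenvectors but in general are not proportional. Thus the two regularizers give different linear parametrizations of the same family.

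### 3.2 Fenchel-Young losses and a sharp inequality

The Fenchel-Young loss of a regularizer $\Omega$ is $L_\Omega(f;r)=\Omega^*(f)+\Omega(r)-\mathbb E_r[f]$, where $\Omega^*(f)=\max_p\mathbb E_p[f]-\Omega(p)$. The next result is proved together with Proposition 3.

**Proposition 4 (Sobolev Fenchel-Young loss).** *Let $0<s\le2$, and let $\Sigma$ and $A$ be related by (3). Then, for every density $r$,*
$$\Omega_{(s)}^*(f_{\mu,\Sigma})=-\Big(1-\frac2n\Big)H(A),\qquad L_{\Omega_{(s)}}(f_{\mu,\Sigma};r)\ge\frac12\,[r-p_{\mu,A}]_s^2 .$$

The part of the loss that depends on $(\mu,\Sigma)$ involves $r$ only through its mean and covariance. Minimizing it therefore returns the β-Gaussian with those moments, exactly as the Tsallis loss does. At this minimizer we obtain the following inequality.

**Proposition 5 (Least roughness for a given covariance).** *Let $0<s\le2$. If the density $r$ has mean $\mu$ and covariance $V$, and $\mathcal N_V$ is a Gaussian density with covariance $V$, then*
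$$[r]_s^2\ \ge\ \Gamma\Big(\frac n2\Big)\Big(\frac4n\Big)^{\frac n2-1}[\mathcal N_V]_s^2+[r-p_{\mu,nV}]_s^2 .$$
*The first term on the right equals $[p_{\mu,nV}]_s^2$. Hence $p_{\mu,nV}$ is the unique minimizer of $[\cdot]_s$ with these moments.*

*Proof.* Take $A=nV$, with $\Sigma$ given by (3). The densities $r$ and $p_{\mu,A}$ give $f_{\mu,\Sigma}$ the same expectation, so the loss in Proposition 4 equals $\frac12([r]_s^2-[p_{\mu,A}]_s^2)$. It remains to evaluate $[p_{\mu,A}]_s^2=\frac4nH(nV)$. Homogeneity gives $H(nV)=n^{2-n/2}H(V)$, and $|\mathcal F\mathcal N_V|^2=e^{-\xi^\top V\xi}$ gives $H(V)=4^{n/2-2}\,\Gamma(n/2)\,[\mathcal N_V]_s^2$. ∎

**The sharp constant does not depend on $V$**, and it depends on $N$ and $s$ only through $N+2s$. For $N=1$, $s=2$ and unit variance, we recover Terrell's bound $\int(r'')^2\ge35/243$.

## 4. Orders above Two

Table 1 suggests that $s=3$ should produce a density of the form $[1-t^2]_+^4$, and so on toward the Gaussian. This fails, and the failure is not specific to quadratic scores.

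**Definition 6 (Unimodal score).** For $N=1$, a confining score is *unimodal* if it is strictly increasing up to some point and strictly decreasing afterwards. For $N\ge2$, we use the term for confining scores that are strictly increasing functions of a quadratic score $f_{\mu,\Sigma}$. Such a score is *isotropic* if $\Sigma=I$.

**Proposition 7 (Loss of unimodality).** *Let $s>2$ be real, let $f$ be a unimodal score, and let $p=\hat p_s[f]$.*

1. *The interior of the convex hull of the support of $p$ contains a point at which $f<\tau$ and in every neighborhood of which $p$ has essential infimum zero. In particular, $p$ is not quasi-concave, so it is not a β-Gaussian of any index.*
2. *If $N=1$, then $p\in C^2$, and the bounded open set $\{p>0\}$ has infinitely many connected components.*
3. *If $N\ge2$, $f$ is isotropic and $s$ is an integer, then $p$ is radial and continuous away from its center, and its positivity set has infinitely many concentric components.*

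Each component in part 2 contains a local maximum. So, on the real line, **a penalty on more than two derivatives turns every unimodal score into a density with infinitely many modes**.

The proof, in Appendix C, has two steps. First, $(-\Delta)^sp$ is orthogonal to all quadratic polynomials with respect to a positive weight. This forces $p$ to touch zero inside the convex hull of its support, at a point where $f<\tau$. Second, an outermost component of $\{p>0\}$ cannot lie entirely beyond the region $\{f>\tau\}$. Finitely many components cannot satisfy both conditions.

**Maximal smoothing.** Terrell (1990) bounds the asymptotically optimal bandwidth of a density estimator by finding the least rough density with a given variance. The underlying extremal result is commonly stated for every integer $k$: a rescaled $\mathrm{Beta}(k+2,k+2)$ density, proportional to $[1-t^2]_+^{k+1}$, minimizes $\int(r^{(k)})^2$. This is correct for $k\le2$, which covers histograms and second-order kernels. It is false for every $k\ge3$.

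**Proposition 8 (The range in Proposition 5 is sharp).** *Let $s>2$ and $N\ge1$. No β-Gaussian with $\alpha>1$ minimizes $[\cdot]_s$ among the densities with its mean and covariance. For $N=1$, the minimizer with a given mean and variance exists, is unique, and has infinitely many modes.*

The case $N=1$, $s=3$ can be checked by hand. The fourth derivative of $[1-t^2]_+^4$ jumps at $\pm1$, so its sixth derivative contains derivatives of Dirac masses. It therefore cannot satisfy (2) with a measure $w$. The improving perturbations place mass outside $[-1,1]$, and they are missed if one checks optimality only inside the support.

## 5. General Quadratic Regularizers

Another quadratic penalty might conceivably reach the β-Gaussians with $\alpha<4/3$. Consider
$$\Omega_m(p)=\tfrac12(2\pi)^{-N}\int|\mathcal Fp|^2\,dm,$$
where $m$ is a nonzero, nonnegative, symmetric tempered measure with no atom at the origin. Such an atom would only add a constant. By the Bochner-Schwartz theorem, this is the general form of a nonnegative, translation-invariant quadratic functional that is continuous on test functions. The class includes kernel energies, Riesz energies, and sums of derivative penalties.

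**Proposition 9 (Classification).** *Let $1\le\alpha\le2$. Suppose that every β-Gaussian of index $\alpha$ is the $\Omega_m$-regularized prediction of some quadratic score. Then $\alpha\ge4/3$, and the average of $m$ over the orthogonal group is $c|\xi|^{2s}d\xi$, with $c>0$ and $s=(2-\alpha)/(\alpha-1)$.*

The proof is in Appendix D. Together with Proposition 3 and the sparsemax case $\alpha=2$, this answers the question of §1. **For $1\le\alpha\le2$, the β-Gaussians are generated by a translation-invariant quadratic regularizer if and only if $\alpha\ge4/3$.**

The smooth sparsemax of Martins et al. (2022) has $dm=(1+\gamma|\xi|^2)\,d\xi$. Each of its two terms generates a β-Gaussian family, but their sum generates none with $1\le\alpha\le2$.

## 6. Related Work

**Extremal densities.** The case $s=0$ of Proposition 5 is the classical optimality of the Epanechnikov (1969) kernel. Müller (1984) obtained the kernels $[1-t^2]_+^k$ by minimizing derivative norms on a prescribed interval. Terrell (1990) prescribed the variance, and also treated $s=2$ in $\mathbb R^N$ with identity covariance. Proposition 8 concerns a free support and does not affect results on a prescribed interval.

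**Thin films.** The Wasserstein gradient flow of $\Omega_{(s)}$ is a thin film equation (Lisini, 2020). For $s=1$, the coincidence of its self-similar profile with a porous medium profile was exploited by Carrillo and Toscani (2002). Segatti and Vázquez (2019) used symmetrization and comparison to identify the isotropic minimizer for $0<s<1$. They also constructed self-similar solutions of the same form for $1<s<2$. Delgadino and Vaughan (2023) studied uniqueness of stationary states.

**Potentials of ellipsoids.** That $(-\Delta)^sp_{\mu,A}$ is a polynomial inside the support is known from Dyda (2012) for balls and from Abatangelo et al. (2021) for ellipsoids. Optimality also requires an inequality on the complement, which is the main content of Proposition 3. For negative orders, Carrillo and Shu (2024) and Frank et al. (2025) prove such inequalities for general anisotropic kernels by reduction to one dimension. The one-dimensional potential computed by Frank et al. acquires atoms at the endpoint of their range and is not integrable beyond it, which is a counterpart of our threshold. We use the confocal family $A+uI$ of classical potential theory, and this imposes no restriction on the dimension.

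**Compact support and chattering.** Energy methods give compact support in local higher-order problems (Bernis, 1982). Our proof of Proposition 2 is an iteration in the manner of De Giorgi. Robbins (1980) found infinitely many contacts with a third-order state constraint in optimal control. This is the closest precedent we know for Proposition 7, which covers every real order above two and every unimodal score on the line.

## 7. Conclusions and Future Work

Tsallis and Sobolev regularization generate the same sparse families from quadratic scores when $s=(2-\alpha)/(\alpha-1)\in[0,2]$. The correspondence ends at the triweight density. No other translation-invariant quadratic regularizer extends it toward the Gaussian, and Sobolev predictions of higher order are not unimodal.

Two questions remain open. For $N\ge2$, we proved that there are infinitely many modes only for isotropic scores and integer orders. In the other cases we proved only that quasi-concavity fails. We also do not know the sharp constant that replaces the one in Proposition 5 when $s>2$.

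# Appendix

## A. Proofs for Sobolev prediction maps

### A.1 Existence and optimality conditions

Let $J(r)=\frac12[r]_s^2-\mathbb E_r[f]$. Since $f$ is confining, a minimizing sequence is tight. It is bounded in $H^s$, because $|\mathcal Fr|\le1$ controls the low frequencies. A weak limit $p$ in $H^s$ is therefore a density, and it minimizes $J$ by lower semicontinuity. Strict convexity gives uniqueness.

Write $q=f-\tau$, so that $\int qp=[p]_s^2>0$. Let $\varphi\in H^s$ have compact support and satisfy $p+\varepsilon\varphi\ge0$ for small $\varepsilon>0$. Differentiating $J\big((p+\varepsilon\varphi)/(1+\varepsilon\int\varphi)\big)$ at $\varepsilon=0$ gives
$$\langle p,\varphi\rangle_s\ge\int q\varphi .$$
Nonnegative test functions show that $w$ is a nonnegative distribution, hence a Radon measure. On an open set where $p$ is bounded away from zero, both signs of a test function are allowed, so $w$ vanishes there. Finally, $\varphi=\pm\eta^2p$ gives
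$$\langle p,\eta^2p\rangle_s=\int q\eta^2p\qquad\text{for all }\eta\in C_c^\infty. \tag{4}$$

### A.2 Bounded support

Fix $t_0$, and let $B_j$ be the ball with center $t_0$ and radius $r_j=1+2^{-j}$, for $j\ge0$. Choose $\eta_j\in C_c^\infty(B_j)$ with $0\le\eta_j\le1$, equal to one on the ball of radius $(r_j+r_{j+1})/2$, and with $k$-th derivatives $O(2^{jk})$. Set
$$u_j=\eta_jp,\qquad Y_j=[u_j]_s^2+\int\eta_j^2p .$$
Then $\int_{B_j}p\le Y_{j-1}$. Below, $C$ and $\Lambda>1$ denote constants independent of $j$ and $t_0$. We apply (4) with $\eta=\eta_{j+1}$, $j\ge1$, and split its first argument as $p=u_j+(1-\eta_j)p$.

**Local part.** Let $M=(-\Delta)^{s/2}$ and $s'=[s-1]_+$. Since $\eta u_j=u_{j+1}$,
$$\langle u_j,\eta^2u_j\rangle_s-[u_{j+1}]_s^2=\langle Mu_j,(M\eta-\eta M)u_{j+1}\rangle_0-\langle(M\eta-\eta M)u_j,Mu_{j+1}\rangle_0 .$$
We have $\big||\xi|^s-|\zeta|^s\big|\le C(1+|\xi-\zeta|)^s(1+|\zeta|)^{s'}$. By Young's inequality in Fourier space, the commutator maps $H^{s'}$ to $L^2$ with norm at most $C\int(1+|\xi|)^s|\mathcal F\eta|$. The same quantity bounds multiplication by $\eta$ on $H^s$ and on $H^{s'}$, and it grows at most geometrically in $j$. Hence the displayed difference has absolute value at most
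$$C\Lambda^j\|u_j\|_{H^s}\|u_j\|_{H^{s'}}\le C\Lambda^j\|u_j\|_{H^s}^{2-\theta}\|u_j\|_{L^1}^{\theta}$$
for some $\theta\in(0,1)$. The last step interpolates between $H^s$ and $H^{-N}\supset L^1$.

**Tail.** If $y\in B_i\setminus B_{i+1}$ with $1\le i\le j$ and $\eta_j(y)\ne1$, then $y$ is at distance at least $2^{-i-2}$ from $B_{j+1}$. Points outside $B_1$ are at distance at least $1/4$. So (1) gives, after enlarging $\Lambda$,
$$|\langle(1-\eta_j)p,\eta^2p\rangle_s|\le T_j\int\eta^2p,\qquad T_j=C+C\sum_{i=1}^j\Lambda^iY_{i-1}.$$

**Iteration.** Fix $\rho\in(0,1)$ with $\Lambda\rho^{\theta/2}\le\frac12$. Suppose that $Y_i\le\varepsilon\rho^i$ for $i\le j$, where $\varepsilon\le1$. Then $T_j\le C_1$ for a constant independent of $j$ and $\varepsilon$. With $y=\varepsilon\rho^{j-1}$, we also have $\|u_j\|_{L^1}\le y$ and
$$\|u_j\|_{H^s}^2\le C\big([u_j]_s^2+\|u_j\|_{L^1}^2\big)\le Cy .$$
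If $q\le-C_1-1$ on $B_0$, then (4) and the two estimates above yield
$$Y_{j+1}\le C\Lambda^jy^{1+\theta/2}\le C\Lambda\,\varepsilon^{\theta/2}\,y .$$
This is at most $\varepsilon\rho^{j+1}$ once $\varepsilon$ is fixed small enough.

For large $|t_0|$, the condition on $q$ holds because $f$ is confining. The conditions on $Y_0$ and $Y_1$ hold because $p\in H^s\cap L^1$. Induction gives $Y_j\to0$, so $p=0$ almost everywhere on the unit ball around $t_0$. This completes the proof of Proposition 2. ∎

## B. Proofs for orders up to two

We prove Propositions 3 and 4. By translation, assume $\mu=0$.

### B.1 A fractional derivative

For $F\in C^2[0,\infty)$, define
$$\mathcal DF=\frac1{\Gamma(2-s)}\int_0^\infty u^{1-s}F''(u)\,du\quad(0<s<2),\qquad \mathcal DF=F''(0)\quad(s=2).$$
Then $\mathcal DF\ge0$ for convex $F$, and $\mathcal D[e^{-\lambda u}]=\lambda^s$ for $\lambda>0$.

Let $j_\nu(y)=y^{-\nu/2}J_\nu(2\sqrt y)$, where $J_\nu$ is the Bessel function. We have $j_\nu'=-j_{\nu+1}$ and $|j_\nu(y)|\le C(1+y)^{-\nu/2-1/4}$. Sonine's integral (Gradshteyn and Ryzhik, 2007, 6.596.1) states that
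$$\frac1{\Gamma(\sigma)}\int_0^\infty v^{\sigma-1}j_\nu(y+v)\,dv=j_{\nu-\sigma}(y),\qquad 0<\sigma<\frac\nu2+\frac14 .$$
Take $\nu=N/2+3$ and $\sigma=2-s$. This is allowed because $\nu/2+1/4\ge2$. We obtain
$$\mathcal D\big[j_{N/2+1}(y+\lambda u)\big]=\lambda^sj_{N/2+1+s}(y), \tag{5}$$
and the integral of the absolute value is at most $C\lambda^s$, uniformly in $y\ge0$. For $s=2$, (5) is immediate.

### B.2 The variational inequality

Fix $A\succ0$. Write $p=p_{0,A}$, $E=\{t:t^\top A^{-1}t<1\}$, $A_u=A+uI$, and
$$K_u(t)=|A_u|^{-1/2}\big(1-t^\top A_u^{-1}t\big).$$
The Fourier transform of $[1-|t|^2]_+^k$ is $\pi^{N/2}\Gamma(k+1)j_{N/2+k}(|\xi|^2/4)$ (Stein and Weiss, 1971, Ch. IV). Therefore
$$\mathcal F([K_u]_+)=\pi^{N/2}j_{N/2+1}\Big(\frac{\xi^\top A\xi+u|\xi|^2}4\Big),\qquad \mathcal Fp=\Gamma(n/2)\,j_{N/2+1+s}\Big(\frac{\xi^\top A\xi}4\Big).$$
In particular, $p\in H^s$. For $\varphi\in C_c^\infty$, Plancherel's theorem shows that $u\mapsto\int[K_u]_+\varphi$ is smooth. By (5) and Fubini's theorem,
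$$\langle p,\varphi\rangle_s=\kappa\,\mathcal D\Big[\int[K_u]_+\varphi\Big]. \tag{6}$$

Split $[K_u]_+=K_u+[-K_u]_+$. The first term has the Gaussian representation
$$K_u(t)=\pi^{-N/2}\int\big(1-2(t^\top\xi)^2\big)e^{-\xi^\top A\xi-u|\xi|^2}d\xi ,$$
which gives
$$\kappa\,\mathcal D[K_u(t)]=H(A)+2\,t^\top\nabla H(A)\,t=:q(t).$$
Thus (6) becomes
$$\langle p,\varphi\rangle_s-\int q\varphi=\kappa\,\mathcal D\Psi,\qquad \Psi(u)=\int|A_u|^{-1/2}\,[t^\top A_u^{-1}t-1]_+\,\varphi(t)\,dt .$$
The function $\Psi$ is smooth, as a difference of smooth functions.

For each $t$, both $|A_u|^{-1/2}$ and $[t^\top A_u^{-1}t-1]_+$ are nonnegative, nonincreasing and convex in $u$, as one sees by diagonalizing $A$. A product of such functions is convex. Hence $\mathcal D\Psi\ge0$ when $\varphi\ge0$. Moreover, $\Psi\equiv0$ when $\varphi$ is supported in $E$.

By contraction and mollification, $p$ is an $H^s$ limit of functions in $C_c^\infty(E)$. By truncation and mollification, any density $r\in H^s$ with a finite second moment is a limit of nonnegative test functions, both in $H^s$ and in $L^1((1+|t|^2)dt)$. Consequently $[p]_s^2=\int qp$ and $\langle p,r\rangle_s\ge\int qr$. It follows that
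$$\Big(\tfrac12[r]_s^2-\int qr\Big)-\Big(\tfrac12[p]_s^2-\int qp\Big)=\tfrac12[r-p]_s^2+\langle p,r\rangle_s-\int qr\ \ge\ \tfrac12[r-p]_s^2 . \tag{7}$$
For all other densities $r$, the left side is $+\infty$.

### B.3 Parameters and loss

The matrix $-\nabla H(A)$ is positive definite, so (3) defines $\Sigma\succ0$, and $q=f_{0,\Sigma}+H(A)$. By (7), $\hat p_s[f_{0,\Sigma}]=p$. The identity $[p]_s^2=\int qp$ gives $\tau=-H(A)$.

The function $H$ is homogeneous of degree $-(N/2+s)$, and $p$ has covariance $A/n$. Euler's identity gives
$$[p]_s^2=\int qp=H(A)\Big(1-\frac{N+2s}n\Big)=\frac4nH(A).$$
Hence $\Omega_{(s)}^*(f_{0,\Sigma})=\tau+\frac12[p]_s^2=-(1-2/n)H(A)$. The left side of (7) is the Fenchel-Young loss, which proves Proposition 4.

Finally, fix $\Sigma\succ0$. The function $4H(A)+\operatorname{Tr}(\Sigma^{-1}A)$ is strictly convex on $\{A\succ0\}$. It tends to $+\infty$ as $\|A\|\to\infty$ and, by Fatou's lemma, as $A$ approaches a singular matrix. So it has exactly one critical point, and (3) is a bijection. ∎

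## C. Proofs for orders above two

### C.1 An orthogonality relation

**Lemma 10.** *Let $s>2$, and let $U$ be a nonempty bounded open convex set. Suppose that $p\in L^1$ vanishes outside $\overline U$ and that $\lambda=(-\Delta)^sp$ is a signed Radon measure. Then there is a continuous function $g$, positive on $U$ and zero elsewhere, such that $\int Qg\,d\lambda=0$ for every polynomial $Q$ of degree at most two.*

*Proof.* Write $s=k+\sigma$, with $k\ge2$ an integer and $\sigma\in(0,1]$. Let $g$ solve $(-\Delta)^\sigma g=1$ in $U$, with $g=0$ outside $U$. It is positive in $U$ by the maximum principle. It is also continuous on $\mathbb R^N$. This is classical for $\sigma=1$. For $\sigma<1$, it holds on every bounded Lipschitz domain with the exterior ball property (Ros-Oton and Serra, 2014, Proposition 1.1).

Assume $0\in U$, and put $g_\rho=g(\cdot/\rho)$ for $\rho>1$. Then $(-\Delta)^{s-2}g_\rho$ is constant on $\rho U\supset\overline U$. Let $G=\mathcal Fg_\rho$. For a multi-index $a$ with $|a|\le2$, Leibniz's rule gives
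$$|\xi|^{2s}\partial^aG=\sum_{b\le a}\binom ab(-1)^{|b|}\,\partial^{a-b}\big(G\,\partial^b|\xi|^{2s}\big).$$
Here $\partial^b|\xi|^{2s}=P_b(\xi)|\xi|^{2s-4}$, where $P_b$ is a homogeneous polynomial of degree $4-|b|\ge2$. Thus $(-\Delta)^s(Qg_\rho)$ is a sum of polynomials times derivatives of positive order of $(-\Delta)^{s-2}g_\rho$. It therefore vanishes on $\rho U$.

If $h$ is a sufficiently fine mollification of $Qg_\rho$, then $\int h\,d\lambda=\int p\,(-\Delta)^sh=0$. Remove the mollification and let $\rho\downarrow1$. Both limits are uniform, with supports in a fixed compact set. ∎

### C.2 Proof of Proposition 7

Let $q=f-\tau$, and let $\lambda=(-\Delta)^sp=q+w$ as in Proposition 2. Let $U$ be the interior of the convex hull of the closed support of $p$.

**Part 1.** Since $\int qp>0$, the set $\{q>0\}$ is nonempty. By Definition 6, some quadratic polynomial $Q$ has the same sign as $q$ everywhere, and $q\ne0$ almost everywhere. Lemma 10 gives
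$$\int Qg\,dw=-\int Qqg<0 .$$
So the support of $w$ meets $U\cap\{q<0\}$. By Proposition 2, $p$ has essential infimum zero in every neighborhood of such a point.

A quasi-concave density is locally bounded away from zero on $U$. Indeed, each point of $U$ is interior to a simplex at whose vertices the density is positive. Hence $p$ is not quasi-concave.

**Reduction of part 2.** Let $N=1$. By (1), $\lambda$ is a finite measure, so $|\mathcal Fp(\xi)|\le C\min(1,|\xi|^{-2s})$. Hence $p\in C^2$, and $w$ vanishes on $\{p>0\}$. Write $\{q>0\}=(z_-,z_+)$.

*Claim. If $\{p>0\}$ has a rightmost component $(a,b)$, then $a<z_+$.*

By reflection, the right endpoint of a leftmost component exceeds $z_-$. If there were finitely many components, all zeros of $p$ in $U$ would then lie in $(z_-,z_+)$, contradicting part 1.

To prove the claim, suppose that $a\ge z_+$. Then $q$ is negative and strictly decreasing on $(a,b)$. Since $p\ge0$, we also have $p(a)=p'(a)=0$.

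**The claim for integer $s$.** The derivative $p^{(2s)}$ is a measure, so $p\in C^{2s-2}$. Since $p=0$ to the right of $b$, we have $p^{(j)}(b)=0$ for $j\le2s-2$. By Rolle's theorem, $p'$ has a zero in $(a,b)$, and so $p''$ has two. Using the zero at $b$ at each step, we find that $p^{(j)}$ has two zeros in $(a,b)$ for $2\le j\le2s-1$. Thus $p^{(2s)}=(-1)^sq$ vanishes somewhere in $(a,b)$, a contradiction.

**The claim for noninteger $s$.** Write $s=k+\sigma$ with $k\ge2$ an integer and $0<\sigma<1$. Translate so that $a=0$. For $b'>b$ and an affine function $\ell$, let
$$h(t)=t^{2k-2+\sigma}(b'-t)^\sigma\,\ell(t)\,\mathbf 1_{(0,b')}(t).$$
For any polynomial $P$, the function $(-\Delta)^\sigma\big([1-t^2]_+^\sigma P\big)$ agrees on $(-1,1)$ with a polynomial of degree at most $\deg P$ (Dyda, 2012, Theorem 1). The polynomial $t^{2k-2}\ell$ has degree less than $2k$. Hence $(-\Delta)^sh=0$ on $(0,b')$.

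Write $(-\Delta)^sh=v''$, where $v=(-1)^k(-\Delta)^\sigma h^{(2k-2)}$. The distribution $v$ is smooth on $(-\infty,b')\setminus\{0\}$. We check that it is an integrable function near zero. There, $h^{(2k-2)}$ agrees with a function $h_0=[t]_+^\sigma\chi(t)$, where $\chi\in C_c^\infty$. We have
$$\|h_0(\cdot+y)+h_0(\cdot-y)-2h_0\|_{L^1}\le C\min(1,|y|^{1+\sigma}).$$
The right side is integrable against $|y|^{-1-2\sigma}$, so $(-\Delta)^\sigma h_0\in L^1$. The remainder $h^{(2k-2)}-h_0$ contributes a function that is smooth near zero.

The function $p$ is $C^2$ with compact support in $(-\infty,b')$. Mollifying $h$ therefore gives $\int h\,d\lambda=\int p''v$.

Let $\zeta\in C_c^\infty$ equal one near zero, and put $\zeta_\delta=\zeta(\cdot/\delta)$. Since $p(0)=p'(0)=0$, the functions $(\zeta_\delta p)''$ are uniformly bounded, and their supports shrink to a point as $\delta\to0$. Using (1) on $(-\infty,0)$, we get
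$$\int h\,d\lambda=\lim_{\delta\to0}\int(1-\zeta_\delta)\,p\,v''=c_s\int_0^{b'}h(t)R(t)\,dt,\qquad R(t)=\int_{-\infty}^0\frac{p(y)\,dy}{(t-y)^{1+2s}} .$$
Dominated convergence applies because $p(y)\le Cy^2$. This bounds the double integrand by $C(t-y)^{-1-\sigma}$, which is integrable on bounded parts of $\{y<0<t\}$.

Now let $b'\downarrow b$. Since $w$ vanishes on $(0,b)$, we obtain
$$\int_0^bt^{2k-2+\sigma}(b-t)^\sigma\,\ell(t)\,\big(q(t)-c_sR(t)\big)\,dt=0\qquad\text{for every affine }\ell. \tag{8}$$
The function $R$ is nonnegative and nonincreasing. If $c_s>0$, then $q-c_sR$ is negative on $(0,b)$. If $c_s<0$, it is strictly decreasing. In either case it has the same sign as some affine function $\ell$, which contradicts (8). This proves the claim and part 2.

**Part 3.** By uniqueness, $p$ is a function of $r=|t-\mu|$. On $r>0$, set
$$D_0=p,\qquad D_{2i+1}=r^{N-1}D_{2i}',\qquad D_{2i+2}=r^{1-N}D_{2i+1}' .$$
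Then $D_{2s}=\Delta^sp$ is a measure, so $D_0,\dots,D_{2s-2}$ are continuous on $(0,\infty)$.

Write $\{q>0\}=\{r<z\}$, and suppose that $\{r>0:p(r)>0\}$ has an outermost component $(a,b)$. If $a\ge z$, the Rolle argument above, applied to the $D_j$, gives a zero of $q$ in $(a,b)$. This is impossible. If $a<z$, then $p$ is positive and continuous on $U\cap\{q<0\}=\{z<r<b\}$, contradicting part 1. So there is no outermost component, and there are infinitely many. ∎

### C.3 Proof of Proposition 8

Suppose that a β-Gaussian $p$, positive exactly on the ellipsoid $E$, is such a minimizer. Then $[p]_s<\infty$. Let $(e_i)$ be a basis of the polynomials of degree at most two, and choose $\psi_i\in C_c^\infty(E)$ with $\int e_i\psi_j=\delta_{ij}$.

Let $\varphi\in C_c^\infty$ be nonnegative or supported in $E$. For small $\varepsilon>0$, the function
$$p+\varepsilon\Big(\varphi-\sum_i\psi_i\int e_i\varphi\Big)$$
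is a density with the same mean and covariance as $p$. Hence $\langle p,\varphi\rangle_s\ge\int q\varphi$, where $q=\sum_i\langle p,\psi_i\rangle_s\,e_i$. So $(-\Delta)^sp-q$ is a nonnegative measure that vanishes on $E$.

Lemma 10 with $U=E$ and $Q=q$ gives $\int q^2g=0$, so $q=0$. Approximating $p$ in $H^s$ by functions in $C_c^\infty(E)$ now gives $[p]_s=0$, a contradiction.

For $N=1$, the density $\hat p_s[-t^2]$ is the unique minimizer of $[\cdot]_s$ among the densities with its own mean and variance. It has infinitely many modes by Proposition 7. An affine change of variable gives any other mean and variance. ∎

## D. Proofs for general quadratic regularizers

We prove Proposition 9. For $u\in L^1$, write $m(D)u=\mathcal F^{-1}(m\,\mathcal Fu)$. The variations by test functions in A.1 also apply to $\Omega_m$. Thus, for each β-Gaussian $p$ of index $\alpha$, there is a quadratic polynomial $q$ such that
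$$m(D)p-q\ \text{ is a nonnegative measure that vanishes on }\{p>0\}. \tag{9}$$

If $\alpha=1$, then $m\,\mathcal Fp=\mathcal Fq$ is supported at the origin. Since $\mathcal Fp$ has no zeros, $m=0$, which is excluded. So $1<\alpha\le2$ and $s=(2-\alpha)/(\alpha-1)\ge0$.

Property (9) holds for each function $P_T(t)=[T-|t|^2]_+^{s+1}$ with $T>0$. These functions are radial, so (9) is preserved when $m$ and $q$ are averaged over the orthogonal group. We may therefore assume that $m$ is radial.

**The symbol is a sum of powers.** For a Schwartz function $\psi$ on $\mathbb R$, set
$$g_\psi(t)=\int_0^\infty\psi(T)P_T(t)\,dT=\int_0^\infty\psi(|t|^2+u)\,u^{s+1}du,\qquad \Theta(\psi)=\big(\Delta^2m(D)g_\psi\big)(0).$$
The map $\psi\mapsto g_\psi$ is continuous between Schwartz spaces, so $\Theta$ is a tempered distribution. It vanishes on $(-\infty,0)$, since $g_\psi=0$ for $\psi$ supported there. It vanishes on $(0,\infty)$, since (9) gives $\Delta^2m(D)P_T=0$ on $\{|t|^2<T\}$. Thus $\Theta$ is a finite combination of derivatives of the Dirac mass at zero.

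For $\lambda>0$, take $\psi(T)=e^{-\lambda T}$ on $T\ge-1$. Then $g_\psi=\Gamma(s+2)\lambda^{-s-2}e^{-\lambda|t|^2}$, and we conclude that
$$\lambda^{-s-2-N/2}\int|\xi|^4e^{-|\xi|^2/(4\lambda)}\,dm(\xi)$$
is a polynomial in $\lambda$. The measure $|\xi|^{2(s+j)}d\xi$ produces a positive multiple of $\lambda^j$ in this expression. By uniqueness of Laplace transforms,
$$dm=\sum_{j=0}^db_j|\xi|^{2(s+j)}\,d\xi$$
for some $d\ge0$. Since $m$ is nonnegative and nonzero, we may take $b_d>0$.

**Only one power is possible.** By (9), $m(D)P_1$ is a radial Radon measure that is a polynomial inside the unit ball. By (1), it is smooth outside the closed ball, and it and all its derivatives are integrable at infinity. It is therefore the sum of a finite radial measure supported near the unit sphere and a function with rapidly decreasing Fourier transform. Hence its Fourier transform is $O(|\xi|^{-(N-1)/2})$.

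On the other hand, $\mathcal FP_1$ is a multiple of $j_{N/2+1+s}(|\xi|^2/4)$. By the asymptotics of Bessel functions, $m\,\mathcal FP_1$ has exact order $|\xi|^{s+2d-(N+3)/2}$ along a sequence tending to infinity. Comparing the two rates gives
$$s+2d\le2 .$$

The only solution with $d\ge1$ is $s=0$, $d=1$. In that case, the singular part of $m(D)P_1=b_0P_1-b_1\Delta P_1$ is $-2b_1$ times surface measure on the unit sphere, contradicting (9). Thus $d=0$ and $s\le2$, that is, $\alpha\ge4/3$. ∎

## References

N. Abatangelo, S. Jarohs, and A. Saldaña. Fractional Laplacians on ellipsoids. *Mathematics in Engineering*, 3(5), 2021.

F. Bernis. Compactness of the support in convex and nonconvex fourth order elasticity problems. *Nonlinear Analysis*, 6, 1982.

M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel-Young losses. *Journal of Machine Learning Research*, 21(35), 2020.

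J. A. Carrillo and R. Shu. Global minimizers of a large class of anisotropic attractive-repulsive interaction energies in 2D. *Communications on Pure and Applied Mathematics*, 77, 2024.

J. A. Carrillo and G. Toscani. Long-time asymptotics for strong solutions of the thin film equation. *Communications in Mathematical Physics*, 225, 2002.

M. G. Delgadino and M. Vaughan. Continuous symmetrizations and uniqueness of solutions to nonlocal equations. arXiv:2310.13221, 2023.

B. Dyda. Fractional calculus for power functions and eigenvalues of the fractional Laplacian. *Fractional Calculus and Applied Analysis*, 15, 2012.

V. A. Epanechnikov. Non-parametric estimation of a multivariate probability density. *Theory of Probability and Its Applications*, 14, 1969.

R. L. Frank, J. Mateu, M. G. Mora, L. Rondi, L. Scardia, and J. Verdera. Explicit minimisers for anisotropic Riesz energies. arXiv:2504.11644, 2025.

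I. S. Gradshteyn and I. M. Ryzhik. *Table of Integrals, Series, and Products*. Academic Press, 7th edition, 2007.

S. Lisini. Fractional high order thin film equation: gradient flow approach. arXiv:2007.00459, 2020.

A. F. T. Martins, M. Treviso, A. Farinhas, P. M. Q. Aguiar, M. A. T. Figueiredo, M. Blondel, and V. Niculae. Sparse continuous distributions and Fenchel-Young losses. *Journal of Machine Learning Research*, 23, 2022. arXiv:2108.01988.

H.-G. Müller. Smooth optimum kernel estimators of densities, regression curves and modes. *Annals of Statistics*, 12, 1984.

H. Robbins. Junction phenomena for optimal control with state-variable inequality constraints of third order. *Journal of Optimization Theory and Applications*, 31, 1980.

X. Ros-Oton and J. Serra. The Dirichlet problem for the fractional Laplacian: regularity up to the boundary. *Journal de Mathématiques Pures et Appliquées*, 101, 2014.

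A. Segatti and J. L. Vázquez. On a fractional thin film equation. arXiv:1902.01264, 2019.

E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

G. R. Terrell. The maximal smoothing principle in density estimation. *Journal of the American Statistical Association*, 85, 1990.
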